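# One Corner Can Freeze MCMC: Shattered Posteriors for Planar Star-Shaped Inclusions in Photoacoustic Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural surrogates such as MCMC-Net reduce the cost of one step of a Markov chain. We ask how many steps are needed. We study planar quantitative photoacoustic tomography with one star-shaped inclusion, white noise of level $n^{-1/2}$, and a Matérn prior of smoothness $\nu\in\{3/2,5/2,\dots\}$.

Suppose that the true inclusion has a corner or a slightly diffuse edge. We prove that, with probability tending to one, the posterior shatters. Up to mass $e^{-n^c}$, for some $c>0$, it consists of separated clusters, each of mass at most $e^{-n^c}$. For every fixed step size, the preconditioned Crank–Nicolson chain then needs $e^{n^c}$ steps, up to a constant factor, to leave its cluster, even when started from an exact posterior sample. If a surrogate posterior is within Hellinger distance $\epsilon$ of the true one, its chain needs at least of order $\min(\epsilon^{-2},e^{n^c})$ steps. In the case of a corner, this happens although the inverse problem is Lipschitz stable and the posterior is consistent.

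## 1. Introduction

The cost of Markov chain Monte Carlo (MCMC) is the cost of a step times the number of steps. Majee, Abhishek, Strauss and Khan [1] address the first factor. Their method, MCMC-Net, runs the preconditioned Crank–Nicolson (pCN) algorithm [3] with a network in place of the PDE solver. They justify it by Hellinger convergence of the surrogate posterior, and they conjecture that it applies whenever the likelihood is expensive. This leaves open whether the accelerated chain explores the posterior in a feasible number of steps.

We answer this question negatively, in the small-noise limit, for one of their three problems: quantitative photoacoustic tomography (QPAT) with a star-shaped prior. A square inclusion is already a counterexample, and improving the surrogate does not help.

### 1.1. Background

The QPAT model of [1] comes from Afkham, Knudsen, Rasmussen and Tarvainen [2], who proved stability and posterior consistency. The spectral gap bounds of [4] for pCN are independent of the dimension but deteriorate as the noise decreases. Nickl and Wang [5] proved polynomial-time sampling for a smooth PDE model, using local log-concavity and a start near the truth. Recent developments include [6, 7].

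The closest negative result is due to Bandeira, Maillard, Nickl and Wang [8]. They construct forward maps with unimodal posteriors for which chains with small steps fail from unfavourable starting points. These works make initialization appear to be the main obstacle. The obstruction found here lies inside the bulk of the posterior and arises for a given physical forward map.

Shattering is known for mean-field models, such as random constraint satisfaction problems [9] and spherical spin glasses [10]. For elastic lines in random media, rare and nearly degenerate excitations with large barriers are the basis of the droplet picture of Fisher and Huse [11]. Rigorous fluctuation estimates for related interfaces appear in [12]. We prove that such excitations occur in the posterior. The idea of forcing a pattern on an optimal path by modifying its environment locally goes back to van den Berg and Kesten [13]; see also [14].

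### 1.2. Contribution

The following results hold for the planar model with half-integer Matérn smoothness, when the truth has a corner or a slightly diffuse edge.

- The posterior shatters into exponentially many clusters (Theorem 1). We know of no earlier result of this kind for a stable PDE inverse problem.
- For every fixed step size, pCN is exponentially slow from a warm start. From any start, a single run of shorter length is likely to miss one of two sets that each carry almost half of the posterior (Theorem 2).
- For an arbitrary surrogate, the number of steps needed is at least of order $\min(\epsilon^{-2},e^{n^c})$, where $\epsilon$ is the Hellinger error (Theorem 2).

The mechanism is as follows. Posterior curves are too stiff to follow a corner, so they detach from the true edge near it. On a detached stretch, and along a diffuse edge, the mean log-likelihood is locally almost linear. The curve is then shaped by the noise, which acts as a Brownian potential in the radial direction.

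### 1.3. Organization

Sections 2 and 3 describe the sampler and the model. Section 4 states the results and collects Gaussian estimates. Section 5 analyzes an interface in a random field, and Section 6 transfers the analysis to QPAT. Section 7 concludes.

## 2. Bayesian Inverse Problems

### 2.1. The posterior

The unknown is a continuous function $\psi$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Gaussian prior $\mu_0$ and forward map $\mathcal G$ into $L^2(\Omega)$. We observe
$$Y=H_0+n^{-1/2}\xi,$$
where $\xi$ is white noise on $L^2(\Omega)$. The posterior is $\mu^Y\propto e^{-\Phi}\mu_0$. Up to a constant,
$$\Phi(\psi)=\tfrac n2\|\mathcal G(\psi)-H_0\|_{L^2}^2-\sqrt n\,\langle\xi,\mathcal G(\psi)\rangle .$$

### 2.2. MCMC with a surrogate

A surrogate is any measurable potential $\Phi_\theta$ for which $\mu_\theta^Y\propto e^{-\Phi_\theta}\mu_0$ is a probability measure. It may depend on the data, and $\Phi_\theta=\Phi$ is allowed. Its Hellinger error $\epsilon$ is defined by
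$$\epsilon^2=\tfrac12\int\Big(\sqrt{d\mu^Y}-\sqrt{d\mu^Y_\theta}\Big)^2 .$$
The pCN chain with step size $\beta\in(0,1]$ proposes
$$\psi'=\sqrt{1-\beta^2}\,\psi+\beta\zeta,\qquad \zeta\sim\mu_0, \tag{1}$$
and accepts with probability $\min(1,e^{\Phi_\theta(\psi)-\Phi_\theta(\psi')})$. It preserves $\mu^Y_\theta$.

## 3. The imaging inverse problem

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain containing $0$. Let $\rho$ and $g$ be smooth and positive on $\overline\Omega$. Given an absorption coefficient $\gamma$, the fluence solves
$$L_\gamma u:=-\nabla\cdot(\rho\nabla u)+\gamma u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$
and $G(\gamma)=\gamma u$. For fixed $\kappa_1,\kappa_2>0$ put
$$A(\psi)=\{x\in\Omega:|x|<e^{\psi(\arg x)}\},\qquad \gamma_\psi=\kappa_2+\kappa_1\mathbb I_{A(\psi)},\qquad \mathcal G(\psi)=G(\gamma_\psi).$$
The prior is $\mu_0=N(0,Q^{-1})$, where $Q=(\tau^2-\partial_\vartheta^2)^m$, $\tau>0$, and $m\ge2$ is an integer. Its Matérn smoothness is $\nu=m-\frac12$.

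Fix a continuous $\psi_0$ such that the closed region $\{|x|\le e^{\psi_0(\arg x)}\}$ lies in $\Omega$. We assume $H_0=G(\gamma_0)$ and one of the following.

- **(C) Corner.** $\gamma_0=\gamma_{\psi_0}$, and at some angle the one-sided derivatives of $\psi_0$ exist and differ.
- **(D) Diffuse edge.** $\gamma_0$ is positive and Hölder continuous on $\overline\Omega$, and $\|\gamma_0-\gamma_{\psi_0}\|_{L^2}\le\delta_0$. Here $\delta_0>0$ is a small constant depending only on $\psi_0$ and the model.

Case (C) includes every convex polygon in $\Omega$ with $0$ in its interior. Case (D) includes mollifications of $\gamma_{\psi_0}$ at a small fixed scale.

We use standard elliptic estimates, uniform for $\kappa_2\le\gamma\le\kappa_1+\kappa_2$. The fluence is bounded below and is bounded in $C^{3/2}$. The Dirichlet inverse $L_\gamma^{-1}$ maps $L^2$ to $C^{1/2}$ and $L^\infty$ to $C^{3/2}$. Its Green function $\mathsf G_\gamma(x,\cdot)$ is bounded in every $L^p$, $p<\infty$. Subtracting the equations for $\gamma$ and $\gamma'$ gives
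$$G(\gamma')-G(\gamma)=(\mathrm{Id}-\gamma'L_{\gamma'}^{-1})\big[(\gamma'-\gamma)u\big]. \tag{2}$$
Also $u'-u=-L_0^{-1}(G(\gamma')-G(\gamma))$. Hence, as in [2],
$$\|G(\gamma')-G(\gamma)\|_{L^2}\asymp\|\gamma'-\gamma\|_{L^2}. \tag{3}$$

## 4. Shattering of the posterior

### 4.1. Main results

**Theorem 1.** *In the setting of Section 3, assume (C) or (D). There is $c>0$ such that, with probability tending to one as $n\to\infty$, there is a finite measurable partition $C(\mathbb T)=\mathcal R\cup\mathcal C_1\cup\mathcal C_2\cup\cdots$ with the following properties.*

*(a) $\mu^Y(\mathcal R)\le e^{-n^c}$, and $\mu^Y(\mathcal C_i)\le e^{-n^c}$ for every $i$.*

*(b) Distinct clusters $\mathcal C_i$ are at uniform distance at least $n^{c-\nu/(\nu+1)}$.*

*(c) For every $\beta\in(0,1]$ and every $\psi\in\mathcal C_i$, the proposal (1) lands in a different cluster with probability at most $e^{-n^c}$.*

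The proof occupies Sections 5 and 6.

**Theorem 2.** *On the event of Theorem 1, take any surrogate, any $\beta\in(0,1]$, and any $T$ such that*
$$\delta_T:=(T+1)\big(4\epsilon^2+3e^{-n^c}\big)\le10^{-3}.$$

*(i) Started from $\mu_\theta^Y$, the chain stays in a single cluster for $T$ steps with probability at least $1-\delta_T$.*

*(ii) For some initial law with density at most $3$ relative to $\mu^Y_\theta$, the law at time $T$ has total variation distance at least $0.49$ from $\mu^Y$.*

*(iii) There are two disjoint sets, each of posterior probability at least $\frac12-4\sqrt{\delta_T}$, with the following property. From every starting point, the probability of visiting both within $T$ steps is at most $\sqrt{\delta_T}$.*

*Proof:* For every set $S$ we have $|\mu^Y_\theta(S)^{1/2}-\mu^Y(S)^{1/2}|\le\sqrt2\,\epsilon$. Thus $\mu_\theta^Y(\mathcal R)\le4\epsilon^2+2e^{-n^c}$. Stationarity, property (c) and a union bound give (i).

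By (a), the clusters can be divided into two groups whose unions $S,S'$ have posterior mass at least $\frac12-e^{-n^c}$, with $\mu^Y(S)\le\frac12$. Then $\mu^Y_\theta(S)\ge\frac13$. Started from $\mu^Y_\theta(\cdot\mid S)$, the chain stays in $S$ with probability at least $1-3\delta_T$. This gives (ii).

Let $S^*$ be the set of points from which the chain stays in one cluster for $T$ steps with probability at least $1-\sqrt{\delta_T}$. By (i) and Markov's inequality, its complement has $\mu^Y_\theta$-mass at most $\sqrt{\delta_T}$, and hence $\mu^Y$-mass at most $3\sqrt{\delta_T}$. Take the sets $S\cap S^*$ and $S'\cap S^*$, and apply the strong Markov property at the first visit to $S^*$. ∎

### 4.2. Scaling and Gaussian estimates

We use the Cameron–Martin and Fernique theorems, Dudley's entropy bound, Gaussian concentration and the entropy of Hölder balls [15]. Gaussian processes are taken in their continuous versions. Set
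$$s=m-\tfrac35,\qquad \alpha=\tfrac12\big(1-\tfrac1s\big),\qquad \ell=n^{-1/(\nu+1)},\qquad h=\ell^\nu .$$
Then $1\le m-1<s<\nu$, $2s>\nu+1$ and $nh\ell=1$. In *reduced units*, angles are measured in multiples of $\ell$ and values of $\psi$ in multiples of $h$.

For an interval $I$ with left endpoint $x_I$, write
$$\|f\|_I=|I|^{-\nu}\|f(x_I+|I|\,\cdot)\|_{C^s[0,1]},\qquad |v|^2=\int_I(v^{(m)})^2 .$$
Both quantities are unchanged on passing to reduced units. The *jet* of $f$ at a point is $(f,\dots,f^{(m-1)})$. A function is *clamped* if both end jets vanish.

Let $\mathbb B_I$ be the centred Gaussian measure with Cameron–Martin space $(H_0^m(I),|\cdot|)$. The law of $\|f\|_I$ under $\mathbb B_I$ does not depend on $I$ and has Gaussian tails. This measure is Markov. Given its values outside $D\subset I$, a sample $\varphi$ equals $p_D\varphi+f$ on $D$, with $f\sim\mathbb B_D$. Here $p_D\varphi$ is the polynomial of degree less than $2m$ with the same end jets.

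Suppose that a probability measure $\Gamma$ has density proportional to $e^{-\mathcal U}$ relative to a Gaussian measure, and that $v$ has Cameron–Martin norm $|v|$. Then
$$\Gamma\big\{\mathcal U(f+v)+\mathcal U(f-v)-2\,\mathcal U(f)+|v|^2\le-2y\big\}\le2e^{-y}. \tag{4}$$
Indeed, the densities of $\Gamma(\cdot\pm v)$ relative to $\Gamma$ each have mean one, and on this set their product is at least $e^{2y}$.

For white noise $W$ on the plane, put $W_I(\varphi,\varphi';w)=\int_I\int_{\varphi(x)}^{\varphi'(x)}w\,dW$. We omit $w$ when $w=1$.

**Lemma 1.** *Let $|I|=r$, and let $\mathcal S\subset C^s(I)$ have dimension at most $2m+1$. Let $\mathcal W$ be a class of functions bounded by $1$, with uniform-norm entropy $O(\varepsilon^{-4/3})$. For $y\ge\log n$, with probability at least $1-e^{-y}$,*
$$|W_I(\varphi,\varphi';w)|\le C\,t^\alpha\big(r^{\nu+1}R\,(y+\log R)\big)^{1/2}.$$
*This holds simultaneously for all $R\ge1$, $t\in(0,1]$, $w\in\mathcal W$, and all $\varphi,\varphi'$ with $\|\varphi-\varphi'\|_\infty\le tRr^\nu$ that are each of the form $P+f$, where $P\in\mathcal S$, $\|P\|_I\le n^3$ and $\|f\|_I\le R$.*

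*Proof:* Fix dyadic $R$ and $t$. The integrands have $L^2$ norm at most $\sigma=(tRr^{\nu+1})^{1/2}$. We obtain an $\varepsilon\sigma$-net by approximating the curves within $c\varepsilon^2tRr^\nu$ and the weight within $c\varepsilon$. Its log-cardinality is
$$O\big((\varepsilon^2t)^{-1/s}+\log(n/\varepsilon t)+\varepsilon^{-4/3}\big).$$
Since $s>1$, Dudley's integral converges and bounds the mean supremum by $C\sigma(t^{-1/2s}+\sqrt{\log n})$. Concentration and a union bound over $R,t$ add $C\sigma\sqrt{y+\log(R/t)}$. ∎

## 5. An interface in a random field

### 5.1. Cages and splitting blocks

Fix $C_0\ge1$ and $\omega\in[C_0^{-1},C_0]$. Constants in this section depend only on $m$ and $C_0$. Let $k=4^J$ be comparable to a sufficiently small positive power of $n$. Put $M=k^{C_1}$ and $N=8kM$, where the integer $C_1$ is chosen at the end of the section. Consider
$$\Gamma(d\varphi)\propto\exp\big(\omega W_{[0,N]}(0,\varphi)\big)\,\mathbb B_{[0,N]}(d\varphi). \tag{5}$$
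Divide $[0,N]$ into blocks $B_1,\dots,B_M$ of length $8k$, and put $b_i=p_{B_i}\varphi$. Given $(b_i)$, the restrictions of $\varphi$ to the blocks are independent. Block $i$ contributes the factor
$$Z_i(b_i)=\int e^{\omega W_{B_i}(0,b_i+f)}\,\mathbb B_{B_i}(df)$$
to the law of $(b_i)$.

In a block we use centred coordinates, so that $B=[-4k,4k]$. Its *core* is $I=[-k,k]$. Fix $2m+1$ equally spaced points $x_l\in[-k/2,k/2]$. Fix also a *grid*: a maximal $1$-separated set of polynomials of degree less than $2m$ in the ball $\|P\|_B\le N^{2\nu+3}$.

A *cage* consists of a grid polynomial $P$ and an integer $\lambda\in[4k,k^{2m}]$. Put
$$d(\varphi)=\lambda^{-1}\max_l|\varphi(x_l)-P(x_l)|.$$
A curve is *inside* the cage if $d<1$, and *on its wall* if $\frac78\le d\le\frac98$.

The cage is *tight* if the following holds for every $\omega'\in[C_0^{-1},C_0]$ and every $p$ within $\|\cdot\|_I$-distance $1$ of a polynomial of degree at most $2m$. Under the law proportional to $e^{\omega'W_I(p,p+f)}\mathbb B_I(df)$, the curve $p+f$ is on the wall with probability at most $e^{-k}$.

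Block $i$ *splits* if it has a tight cage such that
$$\Gamma(\text{inside}\mid b_i)\in[1/k,\,1-1/k].$$
This depends only on $b_i$ and the noise over $B_i$. Let $\mathcal N$ be the number of splitting blocks.

**Proposition 1.** *If $C_1$ is large enough, then for large $n$, with probability at least $1-e^{-k/4}$,*
$$\Gamma(\mathcal N<k^2)\le e^{-k^2}.$$

We first show that a Cameron–Martin shift of the noise, of squared norm $O(\log k)$, makes a given block split. We then show that many blocks split without any shift.

### 5.2. Making one block split

We choose constants in the order $R,R_1,K,\eta,\varepsilon,\delta,a_*,C_2$. Of these, $\eta,\varepsilon,\delta$ are small and the others large. Define nested intervals on both sides of the core:
$$I_j^\pm=\pm2k+[-4^j,4^j],\qquad 0\le j\le J.$$

A *profile* is a sequence of powers of two $a_0,\dots,a_J\ge a_*$, with consecutive ratios in $[\frac12,2]$ and $\sum a_j^2\le C_2\log k$. There are $k^{O(1)}$ profiles. With $\chi=\frac23(\nu+1)\ge\frac53$, put
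$$E_j=a_j^{4/3}4^{j\chi},\quad \lambda_j=4^{j\nu}\sqrt{E_j},\quad E=E_J/R_1,\quad \lambda=\lceil k^\nu\sqrt E\rceil .$$
Then $4\le E_j/E_{j-1}\le C$ and $E_0=O((\log k)^{2/3})$. The profile *fits* $P$ if
$$|W_D(P,P+\varphi)|\le\delta\,(E_D+\|\varphi\|_D^2)\quad\text{for all }\varphi, \tag{6}$$
for $D=I_j^\pm$ with $E_D=E_j$, and for $D\in\{B,I\}$ with $E_D=E$.

**Lemma 2.** *For every $A$ there is $C_2$ such that, for fixed $P$, some profile fits $P$ with probability at least $1-k^{-A}$.*

*Proof:* White noise is invariant under vertical shears, so take $P=0$. Let
$$X_j(a)=\max_D\,\sup_\varphi\frac{|W_D(0,\varphi)|}{a^{4/3}4^{j\chi}+\|\varphi\|_D^2},$$
where $D$ ranges over $I_j^\pm$, and also over $B$ and $I$ when $j=J$. Scaling and Dudley's bound on dyadic balls give $\mathbb E[aX_j(a)]\le C$.

Moreover, $aX_j(a)$ is a supremum of white noise integrals. Their integrands have $L^2$ norm $O(1)$, and norm $O(2^{i-j})$ over any interval of length $O(4^i)$, $i\le j$. So integrands of levels $i$ and $j$ have inner product $O(2^{-|i-j|})$.

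Put $\delta'=\delta/R_1$, and let $a'_j$ be the least power of two $a\ge a_*$ with $X_j(a)\le\delta'$. We take $a_*$ to be a power of two. Fix a possible value of the sequence $(a_j')$. Let $\Sigma^2=\sum a_j'^2$, where this and the next sum run over $a'_j>a_*$. If that value occurs, then
$$\sum a_j'^2X_j(a'_j/2)\ge\delta'\Sigma^2 .$$
For large $a_*$, the left side has mean at most $\delta'\Sigma^2/2$. By the inner product bound it is $O(\Sigma)$-Lipschitz in $W$. Hence the value has probability at most $e^{-c\Sigma^2}$.

Summing over sequences gives $\mathbb Ee^{c\Sigma^2/2}\le C^{J+1}$. Thus $\sum_ja_j'^2\le C_A\log k$ with probability at least $1-k^{-A}$. Take $a_j=\max_i2^{-|i-j|}a_i'$. ∎

We now define the shift, measuring heights from $P$. Fix a smooth $U:\mathbb R\to[0,1]$ that vanishes within distance $\frac14$ of $\{0,2\}$ and equals $1$ at distance at least $\frac12$. For $|t|\le1$ let
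$$U_t=U+\tfrac12(1-U)\big(t_+\mathbb I_{z<1}+t_-\mathbb I_{z>1}\big).$$
Thus $t>0$ raises the well at $0$, and $t<0$ raises the well at $2$. Call $[x_l-\eta k,x_l+\eta k]$ the $l$-th *pin*, and put $A_j^\pm=\{4^{j-1}\le|x\mp2k|\le2\cdot4^{j-1}\}$. Define
$$V_t(\varphi)=KE\sum_l\operatorname*{avg}_{\text{pin }l}U_t\Big(\frac\varphi\lambda\Big)+\sum_\pm\sum_{j=1}^J\frac{E_j}\varepsilon\operatorname*{avg}_{A_j^\pm}U\Big(\frac{\varphi}{\varepsilon\lambda_j}\Big).$$
The first sum creates a double well. The second creates two funnels, which decouple that well from the rest of the curve.

Write $V_t(\varphi)=\int\mathsf v_t(x,\varphi(x))\,dx$. Since $E_j^2/(4^j\lambda_j)=a_j^2$ and $\lambda_j\le k^{2m}$,
$$\|\partial_z\mathsf v_t\|_{L^2}^2+k^{-4m}\|\mathsf v_t-\mathsf v_t(\cdot,\infty)\|^2_{L^2}=O(\log k). \tag{7}$$
Replacing $W$ by $W'=W-\omega^{-1}\partial_z\mathsf v_t$ multiplies the density in (5) by a constant times $e^{-V_t}$. Let $Z'$ be the new block factor.

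**Lemma 3.** *Suppose the profile fits $P$. For some $t\in k^{-2m}\mathbb Z\cap[-1,1]$, the noise $W'$ has the following properties.*

*(i) The ratio $Z'(b)/Z(b)$ at any $b$ with $\|b-P\|_B\le1$ is at least its value at any $b$ with $\|b-P\|_B^2>RE$.*

*(ii) The cage $(P,\lambda)$ is tight.*

*(iii) The block splits whenever $\|b-P\|_B^2\le RE$.*

*Proof:* Take $P=0$. In this proof, $C$ and $c$ do not depend on the constants being chosen.

*Two basic bounds.* Let $D$ satisfy (6), let $p$ be any curve, and let $f\sim\mathbb B_D$. Fernique's theorem gives
$$\mathbb E\,e^{\omega W_D(0,p+f)+c\|f\|_D^2}\le e^{C\delta(E_D+\|p\|_D^2)+C}. \tag{8}$$
Let $C_*$ be the median of $\|f\|_D$. Suppose that $v\in H_0^m(D)$ and that $V(p+v+f)\le\bar V$ whenever $\|f\|_D\le C_*$. The Cameron–Martin theorem gives
$$\mathbb E\,e^{\omega W_D(0,p+f)-V(p+f)}\ge e^{-C\delta(E_D+\|p\|_D^2)-C|v|^2-\bar V-C}. \tag{9}$$

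We apply (9) to the part $V$ of $V_t$ over $D$, with $p$ a polynomial of degree less than $2m$.

- For $D=I_j^\pm$, choose $v$ so that $p+v=0$ on the middle half of $D$.
- For $D=B$, choose $v$ so that $p+v=0$ on $k\le|x|\le3k$. On the pins, let $p+v$ equal $2\lambda$ if $t\ge0$, and $0$ if $t<0$.

In both cases we can arrange $|v|^2\le C(E_D+\|p\|_D^2)$.

We can also take $\bar V=E_D$. To see this, let $|D|\asymp4^j$ and $\|f\|_D\le C_*$. The pin terms vanish. The funnel term of level $i$ vanishes unless $4^{(j-i)\nu}\ge c\varepsilon\sqrt{E_0}$. The $E_i$ grow geometrically, so the remaining terms sum to at most $E_j/R_1$ when $a_*$ is large.

Finally, suppose that $p$ is a polynomial of degree at most $2m$, and that $|p+f|\le3\lambda$ at some point of every pin. Interpolation at these points gives, on $B$ or on $I$,
$$\|p\|\le C(\sqrt E+\|f\|). \tag{10}$$

*Proof of (i).* Up to a constant, $Z'(b)/Z(b)$ is the mean of $e^{-V_t}$ under the original conditional law given $b$. If $\|b\|_B\le1$, then (8) and (9) bound this mean below by $e^{-C'E}$, with $C'$ independent of $R$ and $K$.

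Let $\|b\|_B^2>RE$. If $|\varphi|>3\lambda$ on a whole pin, then $V_t\ge KE$. Otherwise (10) gives $\|\varphi-b\|_B\ge c\|b\|_B$. By (8), and (9) with $V=0$, the latter event has probability at most $e^{-cRE}$. The mean is therefore at most $e^{-KE}+e^{-cRE}$, which is below $e^{-C'E}$ for large $R$ and $K$.

*Proof of (ii).* Let $p$ and $\omega'$ be as in the definition of tightness, and write $\varphi=p+f$. Over $I$, the added potential is $\omega'/\omega$ times the pin terms, so it lies in $[0,CKE]$. Apply (8), and (9) with $v=0$. Outside probability $e^{-E}$,
$$\|f\|_I^2\le CKE+C\delta\|p\|_I^2 .$$
On the wall, (10) then gives $\|\varphi\|_I^2\le CKE$. For small $\eta$, such a curve varies by at most $\lambda/8$ on each pin. So $|\varphi|/\lambda\in[\frac34,\frac54]$ throughout some pin $l$.

For $|z|\in[\frac34,\frac54]$ we have $U_t(z+1)+U_t(z-1)-2U_t(z)\le-\frac12$. Choose a clamped $v_l$ equal to $\lambda$ on pin $l$ and to $0$ on the other pins, with $|v_l|^2\le CE$. The expression in (4) is then at most
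$$-cKE+C\delta KE+CE\le-2E.$$
The wall thus has probability at most $(4m+3)e^{-E}\le e^{-k}$.

*Proof of (iii).* Work under the new conditional law, given $b$ with $\|b\|_B^2\le RE$. Dividing (8) by (9) bounds the mean of $e^{c\|\varphi-b\|_B^2+V_t}$ by $e^{CRE}$. Outside probability $e^{-E}$,
$$\|\varphi\|_B^2+V_t(\varphi)\le CRE. \tag{11}$$
For a suitable $R_1$, this implies $\|p_D\varphi\|_D^2\le E_J$ for $D=I_J^\pm$.

Now let $D=I_j^\pm$ with $j\ge1$, and condition on end jets satisfying $\|p_D\varphi\|_D^2\le E_j$. The same argument bounds both $\|\varphi\|_D^2$ and the funnel term of level $j$ by $CE_j$, outside probability $e^{-E_j}$. So $|\varphi|\le3\varepsilon\lambda_j$ on all but a fraction $C\varepsilon$ of $A_j^\pm$.

Rescale $D$ to unit length and divide $\varphi$ by $\lambda_j$. The resulting functions are bounded in $C^s$, which embeds compactly in $C^{m-1}$. Their jets on $A_j^\pm$ therefore tend to zero uniformly as $\varepsilon\to0$. The ends of $D'=I_{j-1}^\pm$ belong to $A_j^\pm$. For small fixed $\varepsilon$ we obtain $\|p_{D'}\varphi\|_{D'}^2\le E_{j-1}$.

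Let $\mathcal F$ be the event that all four end jets of $I_0^\pm$ are at most $C\sqrt{E_0}$. By induction, $\mathcal F$ has probability at least $\frac34$.

By the Markov property, the joint density factorizes into an outer part, an inner part on $[-2k+1,2k-1]$, and two transition kernels across $I_0^\pm$. Each kernel is a Gaussian transition density times a partition function. On $\mathcal F$ it lies between $e^{-CE_0}$ and $e^{CE_0}$, by (8) and (9). Since $\mathcal F$ is a product event,
$$\frac{\Pr(\mathcal F,\ \text{inside}\mid b)}{\Pr(\mathcal F,\ \text{not inside}\mid b)}=\varrho_t\,e^{O(E_0)},$$
where $\varrho_t$ is the ratio of the two inner integrals. It does not depend on $b$.

For large $K$ and small $\eta$, (11) forces $\varphi$ to be inside when $t=-1$, and not inside when $t=1$. Otherwise some pin would contribute at least $KE/2$ to $V_t$. Hence $\log\varrho_{-1}\ge-CE_0$ and $\log\varrho_1\le CE_0$.

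The function $\log\varrho_t$ is Lipschitz in $t$ with constant $CKE\le k^{2m}$. So $|\log\varrho_t|\le CE_0$ for some $t\in k^{-2m}\mathbb Z$. For this $t$, both alternatives have conditional probability at least $e^{-CE_0}\ge1/k$. ∎

### 5.3. Many blocks split

*Proof of Proposition 1:* The exponents of $k$ below do not depend on $C_1$. For $u\in[0,1]$ let $\Gamma_u\propto e^{-u\mathcal N}\Gamma$, and put
$$F=-\log\int e^{-\mathcal N}d\Gamma=\int_0^1\Gamma_u(\mathcal N)\,du\in[0,M].$$
It suffices to show $F\ge2k^2$, since $\Gamma(\mathcal N<k^2)\le e^{k^2-F}$.

*Step 1: decomposing the noise.* Write $W=W^{\rm lo}+W^{\rm hi}$ with independent summands. Both are white in $x$ and stationary in $z$. Their spectral densities at vertical frequency $\varkappa$ are
$$\frac1{1+k^{4m}\varkappa^2}\qquad\text{and}\qquad\frac{k^{4m}\varkappa^2}{1+k^{4m}\varkappa^2}.$$
The variance of $W_B^{\rm hi}(0,b)$ is $O(k^{2m+1})$, however large $b$ is. By (7), each shift $\mathsf g=-\omega^{-1}\partial_z\mathsf v_t$ has squared Cameron–Martin norm $\|\mathsf g\|_{\rm hi}^2=O(\log k)$ for $W^{\rm hi}$.

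Call a grid polynomial $P$ *quiet* if some profile fits it and, for every profile and every $t\in k^{-2m}\mathbb Z\cap[-1,1]$,
$$\exp\big(-\langle\mathsf g,W^{\rm hi}\rangle_{\rm hi}-\tfrac12\|\mathsf g\|_{\rm hi}^2\big)\ge k^{-C_3}. \tag{12}$$
For any $A$, Lemma 2 and a union bound provide $C_2,C_3$ such that $P$ is quiet with probability at least $1-2k^{-A}$.

*Step 2: a typical event.* Call a sequence of grid polynomials $(P_i)_{i\le M}$ a *chain* if $\|P_{i+1}-P_i\|_{B_i}\le k^{\nu+3}$ for all $i$. There are at most $k^{CM}$ chains, with $C$ depending only on $m$. Let $\mathcal T$ be the event that the following three statements hold.

1. In every chain, at least half of the $P_i$ are quiet.
2. If $D$ is a block, two adjacent blocks, or $[0,N]$, then $|W_D(p,p+f)|\le C|D|^{\nu+1}(1+\|f\|_D)$ for all $f$ and all polynomials $p$ of degree less than $2m$ with $\|p\|_D\le n^3$.
3. In every block, $|W_B^{\rm hi}(0,b)|\le k^{m+2}$ whenever $\|b\|_B\le N^{2\nu+3}$.

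Noise over different blocks is independent. So the first statement fails with probability at most $k^{CM}2^M(2k^{-A})^{M/2}\le e^{-M}$, once $A$ is large. The second follows from Lemma 1 with $y=2k$. The third follows from Dudley's bound in finite dimension and concentration. Thus $\Pr(\mathcal T^c)\le e^{-k}$.

On $\mathcal T$, the second statement and Fernique's theorem give
$$\Gamma\big(\|\varphi\|_{[0,N]}>N^{\nu+2}\big)\le e^{-N}. \tag{13}$$
This event is also negligible under $\Gamma_u\le e^M\Gamma$.

Next condition on the outside of two adjacent blocks, with union $D$. The penalty $u\mathcal N$ then varies by at most $2$. The same argument gives $\|\varphi-p_D\varphi\|_D\le k^{\nu+2}$ outside probability $e^{-k}$. Hence, with $\Gamma_u$-probability at least $\frac12$, the nearest grid points $P(b_i)$ are within distance $1$ of the $b_i$ and form a chain.

Let $\mathbb E'$ and $\Pr'$ denote conditioning on $W^{\rm lo}$. Outside probability $e^{-k/2}$ we have $\Pr'(\mathcal T^c)\le e^{-k/2}$, and therefore
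$$\sum_i\sum_P\mathbb E'\Big[\mathbb I_{P\text{ quiet}}\;\Gamma_u\big(P(b_i)=P,\ \|b_i-P\|_{B_i}\le1\big)\Big]\ge M/5. \tag{14}$$

*Step 3: the mean.* Fix $i$ and a quiet $P$, and apply the shift of Lemma 3. Write $\Gamma_u'$ for the resulting penalized measure. The penalty changes only in block $i$. By parts (i) and (iii) of that lemma,
$$\Gamma_u'\big(\text{block $i$ splits},\ \|b_i-P\|_{B_i}^2\le RE\big)\ge e^{-2}\,\Gamma_u\big(\|b_i-P\|_{B_i}\le1\big).$$
Sum over the $k^{O(1)}$ possible profiles and values of $t$. For each of them, undo the shift by the Cameron–Martin theorem. By (12), this costs at most a factor $k^{C_3}$. Each $b_i$ is within $\sqrt{RE}$ of at most $k^{O(1)}$ grid points. So (14) gives $\mathbb E'\Gamma_u(\mathcal N)\ge Mk^{-C}$ for all $u$. Consequently
$$\mathbb E'F\ge Mk^{-C}.$$

*Step 4: concentration.* On $\mathcal T$, for $\|b\|_{B_i}\le N^{2\nu+3}$,
$$\big|\log Z_i(b)-\omega W^{\rm lo}_{B_i}(0,b)\big|\le k^{2\nu+3}.$$
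Define $\tilde F\in[0,M]$ like $F$, but restrict all $b_i$ to these balls and truncate the displayed difference at $\pm k^{2\nu+3}$. By (13), $|\tilde F-F|\le1$ on $\mathcal T$.

Given $W^{\rm lo}$, the variable $\tilde F$ is a function of the $M$ independent restrictions of $W^{\rm hi}$ to the blocks. Changing one of them changes $\tilde F$ by at most $L=Ck^{2\nu+3}$. McDiarmid's inequality [16] gives
$$\Pr{}'(\tilde F\le\mathbb E'\tilde F-y)\le e^{-2y^2/(ML^2)} .$$
Take $y=\frac12Mk^{-C}$, with $C$ from Step 3, and choose $C_1$ large. Then $F\ge2k^2$ outside total probability $e^{-k/4}$. ∎

## 6. From the interface to the QPAT posterior

We now prove Theorem 1. Let $k_0=\lceil n^{c_1}\rceil$, let $k$ be a power of $4$ comparable to $k_0^{C_4}$, and let $N$ be as in Section 5. The constant $C_4$ is fixed in Section 6.4. We choose $c_1$ last. It is so small that every fixed power of $N$ below is negligible against every positive power of $n$ below whose exponent does not depend on $c_1$.

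An *$r$-arc* is an arc of integer reduced length $r$ that starts at an integer point. Extend $\xi$ independently to $\mathbb R^2$, and set
$$W(f)=\sqrt n\,\big\langle\xi,|x|^{-1}f(\arg x,\log|x|)\big\rangle .$$
In reduced units this is standard white noise on the cylinder.

For an arc $I$, let $\mathcal S_I$ be the $(2m+1)$-dimensional space of solutions of $QP=\text{const}$. On an $r$-arc with $r\le N^2$, its elements are polynomials of degree at most $2m$, up to relative error $O(r^2\ell^2)$. We use Lemma 1 with $y=\log^2n$, for all these arcs and for polynomially many classes of weights. All statements hold on an event of probability tending to one.

### 6.1. Regular curves

By (3), $\|\mathcal G(\psi)-\mathcal G(\psi')\|_{L^2}^2\lesssim\|\psi-\psi'\|_\infty$. Dudley's bound on dyadic balls gives
$$|\langle\xi,\mathcal G(\psi)\rangle|\lesssim(\log n+\|\psi\|_{C^s})^{1/2}. \tag{15}$$

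Consider also the field $\langle\xi,\gamma_\psi\mathsf G_{\gamma_\psi}(x,\cdot)\rangle$. Its canonical metric is $O(|x-x'|^{1/2}+\|\psi-\psi'\|_\infty^{1/p})$ for any $p\in(2,2s)$. So it is $O(n^{3/8})$ on the ball $\|\psi\|_{C^s}\le n^{3/4}$.

For $\psi,\psi'$ in this ball, put $\mathsf r=\frac12(\mathcal G(\psi)+\mathcal G(\psi'))-H_0$. Then (2) gives
$$\Phi(\psi')-\Phi(\psi)=n\int_\Omega(\gamma'-\gamma)\,u\,\big(\mathsf r-L_{\gamma'}^{-1}(\gamma'\mathsf r)+O(n^{-1/8})\big)-W_{\mathbb T}\big(\psi,\psi';\kappa_1|x|u\,\mathbb I_\Omega\big). \tag{16}$$

Let $\psi^I$ be $\psi$ with its restriction to $I$ replaced by the solution of $QP=0$ with the same end jets. Then $\|\psi^I\|_{C^s}\lesssim\|\psi\|_{C^s}$. Under $\mu_0$, the clamped function $f=\psi-\psi^I$ is independent of the values outside $I$. Its density relative to $\mathbb B_I$ is proportional to $e^{-\mathcal Q(f)}$. Here $\mathcal Q$ collects the lower-order terms of $Q$, and $0\le\mathcal Q(f)\lesssim r^2\ell^2\|f\|_I^2$.

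Fix a small $\delta_1>0$. Call $\psi$ *regular* if
$$\|\psi\|_{C^s}\le\delta_1\sqrt n,\qquad \int_{\mathbb T}\min(|\psi-\psi_0|,1)\le\delta_1^2,\qquad \|\psi-\psi^I\|_I\le r^{\nu+2}, \tag{17}$$
the last for all $r$-arcs with $k_0\le r\le N^2$.

Irregular curves have posterior mass at most $e^{-k_0/2}$. To see this, note that the prior has full support in $C(\mathbb T)$. So (15) gives $\int e^{-\Phi}d\mu_0\ge e^{-C\delta_0^2n}$, where $\delta_0$ can be taken arbitrarily small in case (C). If $\delta_0\ll\delta_1$, then (3), (15) and Fernique's theorem show that the first two conditions fail with probability $e^{-cn}$. In case (C) this also proves consistency.

For the third condition, (16) and Lemma 1 give
$$|\Phi(\psi^I+f)-\Phi(\psi^I)|\lesssim r^{\nu+1}(1+\|f\|_I)$$
within the ball where (16) holds. Condition on the outside of $I$ and apply Fernique's theorem. The event that the first condition holds and the third fails on $I$ has probability at most $e^{-r}$.

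### 6.2. Free arcs

Fix $\delta_2>0$ such that the band $|\log|x|-\psi_0(\arg x)|\le3\delta_2$ lies in $\Omega$. Put $c_0=\frac1{\nu+1}-\frac1{2s}>0$.

Call an arc *flat* for $\psi$ if, on it, $|\psi-\psi_0|\le2\delta_2$ and $\operatorname{osc}\psi\le n^{-c_0/2}$. In case (D), every flat arc is called *free*. In case (C), a flat arc is *free* if also $|\psi-\psi_0|\ge\ell^{-1/4}h$ on it.

**Lemma 4.** *If $\psi$ is regular, all but a fraction $C\delta_1$ of the $k_0$-arcs are flat. Moreover, some $N$-arc is free, and it remains free under uniform perturbations of $\psi$ of size $N^{O(1)}h$.*

*Proof:* Partition $\mathbb T$ into arcs of angular length about $\ell_*=n^{-1/2s}$. On each, $\psi$ is within $C\delta_1$ of its Taylor polynomial, and $\psi_0$ is constant up to $o(1)$. By (17), on all but a fraction $C\delta_1$ of these arcs we have $|\psi-\psi_0|\le\delta_1$ on half of the arc. Remez's inequality then gives $|\psi-\psi_0|\le C\delta_1<\delta_2$ on the whole arc.

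On any arc of length about $\ell_*$ where $|\psi-\psi_0|\le\delta_2$, interpolation bounds the derivative of $\psi$ by $C/\ell_*$. The oscillation on an $r$-arc inside it is therefore $O(rn^{-c_0})$. This proves the first claim, and the second in case (D).

In case (C), move along $\mathbb T$ from one of these arcs. Suppose that we reach a first point where $|\psi-\psi_0|=\delta_2$. Then the $N$-arc just before it is flat, and $|\psi-\psi_0|\ge\delta_2/2$ there.

Otherwise all $N$-arcs are flat. Take an $LN$-arc $I$ centred at the corner up to one reduced unit, with $L$ a large constant. Subtract the left tangent of $\psi_0$, and divide angles and heights by the angular length of $I$. The three relevant functions change as follows.

- $\psi_0$ becomes $ax_++o(1)$, with $a\ne0$.
- $\psi-\psi^I$ becomes $o(1)$, by (17).
- $\psi^I$ becomes $p+o(\|p\|_\infty)$, with $p$ a polynomial of degree at most $2m+1$. This is because $Q\partial^2$ annihilates $\psi^I$ minus the tangent.

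Since $x_+$ is not a polynomial, $\|p-ax_+\|_\infty\gtrsim1+\|p\|_\infty$. The Lipschitz constant of $p-ax_+$ is $O(1+\|p\|_\infty)$. Hence $|\psi-\psi_0|\gtrsim\ell\ge\ell^{-1/2}h$ on a subarc of fixed relative length. For large $L$, this subarc contains an $N$-arc. ∎

We next compute $\Phi$ over a flat arc $I$ of reduced length at most $N$. Let the base curve be regular, or be $\psi^I$ for a regular $\psi$. Let $f$ be clamped, with $\|f\|_I\le N^{O(1)}$. The region swept by the perturbation has area $N^{O(1)}/n$. It lies in a disc of radius $d=n^{-c_0/4}$, taken from a fixed cover of the band by such discs.

On the swept region,
$$\mathsf r=(\kappa_2+\tfrac12\kappa_1)u-H_0+O(n^{-1/4}).$$
The function $L_{\gamma'}^{-1}(\gamma'\mathsf r)$ is Lipschitz, and it is within $O(n^{-1/4})$ of its value for $f=0$. The function $H_0$ is Hölder continuous in case (D), and Lipschitz on each side of the true edge in case (C).

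Let $\omega$ be the value of the weight $\kappa_1|x|u$ at the centre of the disc. It lies in a fixed interval $[C_0^{-1},C_0]$, which defines $C_0$. The weights $(\kappa_1|x|u-\omega)/d$, restricted to the disc, form a constant multiple of a class allowed in Lemma 1. Thus (16) becomes, in reduced units and uniformly,
$$\Phi(\psi+f)-\Phi(\psi)=\int_I\int_{\psi}^{\psi+f}F_{\operatorname{sign}(z-\psi_0)}\,dz\,dx-\omega W_I(\psi,\psi+f)+o(1). \tag{18}$$
The bounded constants $F_\pm$ and $\omega$ do not depend on $f$. In case (D), $F_+=F_-$.

Apply (18) with base curve $\psi^I$ on a free arc. The first term is then linear in $f$. Completing the square absorbs it in the prior and moves the conditional mean to some $P\in\mathcal S_I$, with $\|P-\psi^I\|_I\lesssim N^{\nu+1}$. Define
$$\Gamma_{P,\omega}(df)\propto e^{\omega W_I(P,P+f)}\,\mathbb B_I(df).$$
By Lemma 1, this measure gives the ball $\|f\|_I\le N^{\nu+3}$ mass at least $\frac12$. On that ball, the conditional posterior is proportional to it up to a factor $e^{o(1)}$. So for every set $S$ of regular curves,
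$$\mu^Y\big(S\mid\psi\text{ outside }I\big)\le3\,\Gamma_{P,\omega}(P+f\in S). \tag{19}$$
By Lemma 1 again, (19) remains valid with the measure $\Gamma_{\bar P,\bar\omega}$ if $\bar P\in\mathcal S_I$ and $\|\bar P-P\|_I+|\bar\omega-\omega|\le1/n$.

### 6.3. The clusters

For every $N$-arc, fix a $1/n$-net of pairs $(\bar P,\bar\omega)$ with $\|\bar P\|_I\le n^3$. There are $n^{O(1)}$ triples $(I,\bar P,\bar\omega)$ in all. By shear invariance, each $\Gamma_{\bar P,\bar\omega}$ is a copy of (5). So Proposition 1 holds for all of them simultaneously.

Call a triple *active* if it approximates the parameters in (19) for some regular curve and an arc supplied by Lemma 4. Collect all tight cages of all active triples, translated by $\bar P$. There are $n^{O(1)}$ of them.

*The walls have small posterior mass.* Let a regular $\psi$ lie on the wall of a collected cage with core $I'$. The function $\psi^{I'}-\bar P$ belongs to $\mathcal S_{I'}$, and its reduced values at the $2m+1$ points $x_l$ are $N^{O(1)}$. Its norm is therefore $N^{O(1)}$. By Lemma 4, $I'$ is free for $\psi^{I'}$, so (19) applies on $I'$.

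The resulting $P$ satisfies $\|P-\bar P\|_{I'}\le N^{O(1)}$. Hence $P-\bar P$ is within distance $1$ of a polynomial of degree at most $2m$. By tightness, the regular curves on this wall have posterior mass at most $3e^{-k}$.

Put in $\mathcal R$ the irregular curves, all these walls, and one more set of mass $e^{-ck_0}$ defined in Section 6.4. Partition the remaining curves according to which cages they are inside. The parts are the clusters. Then $\mu^Y(\mathcal R)\le e^{-ck_0}$. Distinct clusters are separated by a wall, so their distance is at least $\lambda h/4\ge kh$. This proves (b).

*Each cluster has small posterior mass.* Every curve in a cluster $\mathcal C$ has a free $N$-arc from Lemma 4. Fix this arc, condition on its outside, and apply (19) with the active net point. Since $\mathcal C$ avoids the walls, the condition $P+f\in\mathcal C$ determines, for every tight cage, whether $\bar P+f$ is inside it.

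Given $(b_i)$, the blocks are independent. Each splitting block agrees with this prescription with probability at most $1-1/k$. Summing over the arcs gives
$$\mu^Y(\mathcal C)\le3n\big((1-1/k)^{k^2}+e^{-k^2}\big)\le e^{-k/2}.$$
This proves (a).

### 6.4. Proposals of every size

If $\beta<\sqrt k\,h$ and $\psi$ is regular, then $\|\psi'-\psi\|_\infty\le\beta^2\sqrt n+\beta\|\zeta\|_\infty$. Since $h\sqrt n\to0$, this is less than $kh$ except with probability $e^{-ck}$. So (c) holds for these step sizes. We show that larger proposals almost always land in $\mathcal R$.

*Unstable arcs.* Use reduced units. For a $k_0$-arc $D$, let $v\ge0$ be a fixed smooth bump rescaled to support $D$ and height $k_0^\nu$. Its Cameron–Martin norm is $O(1)$. Put
$$\Delta_D(\psi)=W_D(\psi,\psi+v)+W_D(\psi,\psi-v).$$
For a fixed curve, this is $N(0,\sigma^2)$ with $\sigma^2=2\int v\asymp k_0^{\nu+1}$. Call $D$ *unstable* for $\psi$ if
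$$\Delta_D(\psi)\ge\sigma/4\qquad\text{and}\qquad k_0^\nu\,\big|\{x\in D:|\psi-\psi_0|\le k_0^\nu\}\big|\le1 .$$
If $\psi$ is regular and $D$ is flat and unstable, then (18) gives
$$\Phi(\psi+v)+\Phi(\psi-v)-2\Phi(\psi)\le C-\omega\sigma/4 .$$
By (4), the regular curves with a flat unstable arc have posterior mass at most $e^{-ck_0}$. This is the remaining part of $\mathcal R$.

*Independent sectors.* Divide $\mathbb T$ into $k_0$ equal sectors, and number the $k_0$-arcs in the middle third of each. A *selection* consists of the $k_0$ arcs with a common number. Take $\delta_1$ small. By Lemma 4 and averaging, every curve outside $\mathcal R$ has a selection in which at most $1\%$ of the arcs are unstable.

Let $\psi$ be regular and $\beta\ge\sqrt k\,h$. Condition on the jets of $\zeta$ at the ends of the sectors. Outside probability $e^{-n}$, they are at most $n$ in the original units. On each sector the proposal is $\bar\psi+\beta f$, where $\bar\psi$ is fixed and the clamped Gaussian functions $f$ are independent.

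On a selected arc $D$, the function $\bar\psi$ has the form required in Lemma 1, with $R=k_0^{\nu+2}$. So does $f$, with probability $1-o(1)$. For $x\in D$, the reduced standard deviation of $\beta f(x)$ is at least $\varsigma=c\sqrt k\,k_0^{-\nu}$. By Markov's inequality, the second condition for instability fails with probability $O(k_0^{2\nu+1}/\varsigma)$. This is $o(1)$ for large $C_4$.

*The first condition, uniformly in $\psi$ and $\beta$.* Let $\Theta(y)=\min(1,(2y-1)_+)$. For fixed $(\bar\psi,\beta)$, put
$$X=\mathbb E_f\,\Theta\big(\Delta_D(\bar\psi+\beta f)/\sigma\big).$$
The mean of $X$ over $W$ is at least $0.15$. Its gradient in $W$ at a point is at most $2/\sigma$ times the probability that the point lies in the strip defining $\Delta_D$. That probability is $O(k_0^\nu/\varsigma)$, and its integral is $\sigma^2$. So $X$ has squared Lipschitz constant $O(k_0^\nu/\varsigma)$, and
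$$\Pr(X<0.1)\le\exp\big(-c\sqrt k\,k_0^{-2\nu}\big). \tag{20}$$

Approximate $\bar\psi|_D$ within $k_0^{-C}$ and $\beta$ within $n^{-4}$. By Lemma 1, this changes $\Delta_D$ by at most $\sigma/4$ whenever $f$ has the form above. The resulting net has log-cardinality $k_0^{C'}$, with $C'$ independent of $C_4$. Choose $C_4$ so large that (20) permits a union bound over this net and all $D$.

It follows that, simultaneously for all regular $\psi$ and all $\beta\ge\sqrt k\,h$, the arcs of a selection are conditionally independently unstable for the proposal, each with probability at least $0.05$. There are at most $n$ selections. By Hoeffding's inequality, the proposal lies outside $\mathcal R$ with probability at most $ne^{-ck_0}$. This proves (c), and Theorem 1 follows with any $c<c_1$. ∎

## 7. Conclusion

In planar QPAT with a star-shaped Matérn prior of half-integer smoothness, one corner or a slightly diffuse edge shatters the small-noise posterior. Stability, consistency and an exact posterior sample as a starting point do not make pCN efficient there. Hellinger accuracy of a surrogate does not imply efficiency either, because the lower bound of Theorem 2 grows as the surrogate improves.

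The results are asymptotic, and the exponent $c$ is small. They concern the full white noise model rather than a fixed mesh. They obstruct sampling, not consistent point estimation, and they do not exclude samplers that make targeted jumps between clusters. Other Matérn orders, level-set priors and three dimensions are not covered, since the proof uses the Markov property of the curve.

## References

[1] S. Majee, A. Abhishek, T. Strauss, T. Khan, MCMC-Net: Accelerating Markov chain Monte Carlo with neural networks for inverse problems, arXiv:2412.16883.

[2] B. M. Afkham, K. Knudsen, A. K. Rasmussen, T. Tarvainen, A Bayesian approach for consistent reconstruction of inclusions, arXiv:2308.13673.

[3] S. L. Cotter, G. O. Roberts, A. M. Stuart, D. White, MCMC methods for functions: modifying old algorithms to make them faster, Statist. Sci. 28 (2013).

[4] M. Hairer, A. M. Stuart, S. J. Vollmer, Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions, Ann. Appl. Probab. 24 (2014).

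[5] R. Nickl, S. Wang, On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms, J. Eur. Math. Soc. 26 (2024).

[6] S. Wang, Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability, arXiv:2601.09007.

[7] A. Castre, R. Nickl, On gradient stability in nonlinear PDE models and inference in interacting particle systems, arXiv:2601.10326.

[8] A. S. Bandeira, A. Maillard, R. Nickl, S. Wang, On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions, arXiv:2209.02001.

[9] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. FOCS (2008).

[10] A. El Alaoui, A. Montanari, M. Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.

[11] D. S. Fisher, D. A. Huse, Directed paths in a random potential, Phys. Rev. B 43 (1991).

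[12] B. Dembin, D. Elboim, D. Hadas, R. Peled, Minimal surfaces in random environment, arXiv:2401.06768.

[13] J. van den Berg, H. Kesten, Inequalities for the time constant in first-passage percolation, Ann. Appl. Probab. 3 (1993).

[14] A. Jacquet, Geodesics in first-passage percolation cross any pattern, arXiv:2204.02021.

[15] E. Giné, R. Nickl, Mathematical Foundations of Infinite-Dimensional Statistical Models, Cambridge University Press, 2016.

[16] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989.
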